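# Global Attitude Consensus of Undisturbed Rigid Spacecraft with a Stationary Leader under Arbitrary Bounded Sensor, Actuator and Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-following attitude consensus when the measurements, torque commands and messages of every follower have unknown, time-varying, bounded delays. The spacecraft are rigid and free of external disturbances, the three components of a gyro reading share one delay, and the switching directed graph is uniformly jointly rooted at the leader. For every delay bound and every torque bound, distributed controllers are constructed that work from all initial attitudes and angular velocities. They converge exponentially to a stationary leader, and follow a moving leader with an ultimate error proportional to its rate bound. With exact parameters, error-free readings and one delay for the three torque channels, this holds for every inertia. The detumbling time is then linear in the initial rate, which is the optimal order. For triaxial bodies, a second design with cubic detumbling time tolerates separate channel delays, small constant parameter errors and small relative gyro errors. For triaxial bodies and a stationary leader, one controller works without knowing the inertia, the actuator matrix or the delay bound. In contrast, laws dominated by rate damping can leave a triaxial body tumbling forever under arbitrarily small gyro delays, if readings may arrive out of order.

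## I. Introduction

A common route to leader-following attitude consensus is to estimate the leader's motion over the network and track the estimate locally. Gui and de Ruiter [1] combined a finite-time observer with hybrid feedback of the type in [2], and obtained consensus from all initial states on fixed undirected graphs. Other distributed observers appear in [3]–[5]. The theory in [1] is free of delays. Its authors simulated a delay of 0.01 s, and left open the design of observers and controllers for switching graphs with delayed links and state measurements.

Delays on the links have been treated, for example, in [6]. Delays inside a spacecraft's own loop are studied in [7]–[10]. To the best of our knowledge, the available guarantees for an unknown delay in that loop restrict the initial angular velocity or keep the rate feedback undelayed. Predictor feedback can be global, but it uses the value of the delay [11].

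The difficulty is that Euler's equations are quadratic. At rate $\Omega$, the angular velocity typically circulates in the body frame in a time of order $1/\Omega$. Any fixed delay uncertainty therefore covers many periods when $\Omega$ is large. The controller knows neither the present direction of the angular velocity nor the phase at which its command will act. Lowering the gains does not slow this circulation.

This paper shows that global consensus is nevertheless possible for every delay bound, in the absence of external disturbances. Convergence is exact for a stationary leader. For a moving leader it holds up to an error proportional to the leader's rate bound, and such an error is unavoidable. The contributions are as follows.

1. With exact data, including a common delay for the torque channels, the problem is solved for every inertia. The detumbling time has the optimal order in the initial rate (Theorem IV.1).
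2. For triaxial bodies, it is solved under small constant parameter errors and small relative gyro errors. The tolerances do not depend on the delay bound or the initial rate (Theorem IV.2).
3. For triaxial bodies and a stationary leader, it is solved without knowledge of the parameters or the delay bound (Theorem IV.3).
4. For triaxial bodies, laws dominated by rate damping have no global margin against time-varying gyro delays that may reorder readings. This includes the full-state law of [1] with its simulation gains (Theorem V.1).

The robust design uses the fact that a delay cannot distort a constant command. Two exact identities show that a suitable constant torque drains the nutation of a fast triaxial body, whatever its phase. A third identity gives a phase-independent way to reach the region where this happens. Motion under constant body-fixed torque is a classical subject [12], [13], and the corrected invariants used here are in the spirit of adiabatic perturbation theory [14].

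Section II gives the model and the identities. Section III presents the observer and Section IV the consensus laws. Section V examines rate damping, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

The Euclidean and Frobenius norms are written $\|\cdot\|$. For $R,R'\in SO(3)$, $d(R,R')\in[0,\pi]$ is the rotation angle of $R^TR'$. The symbol $\Delta$ denotes the increment over a time interval. An inertia matrix is *triaxial* if its eigenvalues are distinct.

### A. System Equations

Follower $i\in\{1,\dots,n\}$ obeys
$$\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+u_i. \tag{1}$$
The index $i$ is omitted when one follower is considered. Its readings are
$$\hat R(t)=R(t-\tau_R(t)),\qquad \|\hat\omega(t)-\omega(t-\tau_\omega(t))\|\le\eta\,\|\omega(t-\tau_\omega(t))\|, \tag{2}$$
where $0\le\eta<1$. It issues a command $v$ with $\|v\|\le\bar v$, and receives the torque
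$$u(t)=\Gamma\,\big[v^{(1)}(t-\tau_1(t)),\ v^{(2)}(t-\tau_2(t)),\ v^{(3)}(t-\tau_3(t))\big]^T. \tag{3}$$
The constant invertible matrix $\Gamma$ describes the actuator gains and alignment.

All delays, including those on the links, are unknown Borel functions with values in $[0,\tau]$. No bound on their derivatives is imposed, and no time stamps are available. Sampling, bounded runs of packet losses and reordering are thus included. The state on $[-\tau,0]$ is an arbitrary continuous function, and $v=0$ for $t<0$.

### B. Communication Graph

The leader is node 0, with $\dot R_0=R_0\omega_0^\times$. The measurable weight $a_{ij}(t)\in[0,\bar a]$ is positive only when follower $i$ receives data from node $j$, and $a_{ii}=0$.

**Assumption II.1.** There are $T_c,\underline a>0$ such that, for every $t\ge0$, the edges $j\to i$ with $\int_t^{t+T_c}a_{ij}\ge\underline a$ contain a spanning tree rooted at node 0.

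**Assumption II.2.** $\|\omega_0(t)\|\le\gamma$ for all $t$. The controllers do not know $\gamma$.

### C. Identities for Euler's Equations

Let $J$ have principal moments $j_1<j_2<j_3$, and let $M_1,M_2,M_3$ be the principal components of $M=J\omega$. Put $\alpha=j_1^{-1}-j_2^{-1}$, $\beta=j_2^{-1}-j_3^{-1}$ and
$$m=\sqrt{\alpha(\alpha+\beta)}\,M_1,\qquad z=\sqrt{\alpha\beta}\,M_2,\qquad s=-\sqrt{\beta(\alpha+\beta)}\,M_3 .$$
Let $w$ be the image of $u$ under the same linear map. Then (1) gives
$$\dot m=sz+w_m,\qquad \dot s=mz+w_s,\qquad \dot z=-ms+w_z. \tag{4}$$
With $x=(m+s)/2$ and $y=(m-s)/2$, and likewise for $w$, this reads
$$\dot x=zx+w_x,\qquad \dot y=-zy+w_y,\qquad \dot z=y^2-x^2+w_z. \tag{5}$$
The form of (5) is preserved by $x\mapsto-x$, by $y\mapsto-y$, and by $(x,y,z)\mapsto(y,x,-z)$. Define
$$r^2=x^2+y^2+z^2,\qquad N^2=s^2+z^2,\qquad q=m^2-s^2=4xy,\qquad S^2=m^2+z^2 .$$
Then $r^2=N^2+q/2$ and $S^2=N^2+q$. The set $q=0$ is the separatrix through the intermediate axis. When $q>0$, $N$ is the amplitude of nutation about the $m$-axis.

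**Lemma II.1.** For every torque,
$$r\dot r=xw_x+yw_y+zw_z,\qquad N\dot N=sw_s+zw_z,\qquad \dot q/2=mw_m-sw_s. \tag{6}$$
Suppose that $w$ is constant. In the cone $m>|s|$, let $\psi=\arg(z+\mathrm im)\in(0,\pi)$ and
$$W=\frac{N^2}{2}-w_z\operatorname{artanh}\frac sm-w_s\psi,\qquad Y=\frac q2+w_s\psi .$$
Then
$$\dot W=-w_sw_z\frac{mN^2}{qS^2}+w_m\Big(\frac{w_zs}{q}-\frac{w_sz}{S^2}\Big), \tag{7}$$
$$\dot Y=-w_sw_z\frac{m}{S^2}+w_m\Big(m+\frac{w_sz}{S^2}\Big). \tag{8}$$
Moreover, for constant $w$ and wherever $x\ne0$,
$$\frac{d}{dt}\Big(\frac{r^2}{2}-w_z\log|x|\Big)=w_x\Big(x-\frac{w_z}{x}\Big)+w_yy. \tag{9}$$

*Proof:* See Appendix A.

By (6), $r$, $N$ and $q$ are invariants of the free motion, so delayed readings of them remain informative. By (7), a constant torque with $w_m=0$ and $w_sw_z>0$ makes $W$ nonincreasing at every phase.

## III. Distributed Observer Design

Let $P_0=R_0$. Follower $i$ stores and transmits a matrix $P_i\in\mathbb R^{3\times3}$, with $P_i=0$ for $t\le0$ and
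$$\dot P_i(t)=\sum_{j=0}^na_{ij}(t)\big[P_j(t-\tau_{ij}(t))-P_i(t)\big]. \tag{10}$$
Let $\Pi_i(t)$ be a rotation nearest to $P_i(t)$.

**Lemma III.1.** Under Assumptions II.1 and II.2, there are $K_0,\lambda_0>0$, depending only on $n,\bar a,\underline a,T_c,\tau$, such that
$$d(\Pi_i(t),R_0(t))\le K_0(e^{-\lambda_0t}+\gamma),\qquad t\ge0 .$$

*Proof:* See Appendix B.

This part of the design is standard. It is delayed linear consensus [15], run in an ambient vector space as in [16].

**Remark III.1.** A term proportional to $\gamma$ is unavoidable. Take a leader that spins at rate $\gamma$ about a fixed axis, with delay $\tau$ on its outgoing links. The same motion retarded by $\tau$, with no delay on those links, gives the followers identical data. If $\gamma\tau\le\pi$, the two leaders are $\gamma\tau$ apart. Every controller therefore has an ultimate error of at least $\gamma\tau/2$ for one of them.

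## IV. Consensus Law Design

Let $(\bar J_i,\bar\Gamma_i)$ be the nominal parameters of follower $i$, and put
$$T_i=\max\big\{\tau,\ (\|\bar J_i\|/\bar v)^{1/2}\big\}.$$
A controller achieves *global attitude consensus with exponent $p$* if
$$d(R_i(t),R_0(t))+T_i\|\omega_i(t)\|\le K\big(e^{-\lambda(t-t_i)}+\gamma\big)\quad\text{for } t\ge t_i:=C_iT_i\big(1+T_i\|\omega_i(0)\|\big)^p. \tag{11}$$
Here $C_i$ depends only on $(\bar J_i,\bar\Gamma_i)$. The constants $K,\lambda>0$ may also depend on $\tau$, $\bar v$ and the graph constants. None of them depends on the initial state, the delay functions or the leader.

Each follower uses two small constants $\delta$ and $\varepsilon\le\delta^2$, chosen in this order from its nominal parameters alone. In this section and Appendices C–F, time is measured in units of $T_i/\varepsilon$. This scaling preserves (1). All delays are then at most $\varepsilon$, and the command bound is at least $\|\bar J\|/\varepsilon^2$. Put
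$$B=\varepsilon^3 .$$
The scaling also multiplies the angular velocity, so a delay can still cover arbitrarily many periods of the free motion.

A follower first *coasts*, meaning that it commands zero for two time units. It then runs a detumbling mode, coasts again, and enters a pointing mode. Hats denote quantities computed from the readings with the nominal parameters. To command a value of $w$ means to issue the $v$ that would produce it under those parameters.

### A. The Pointing Mode

This mode is a form of iterative steering [17]. At times $k=0,1,\dots$, counted from its start, read $\hat R_k$ and $\hat\omega_k$. Choose a shortest vector $\xi_k$ with $\hat R_k\exp(\xi_k^\times)=\Pi_i(k)$, and let $\zeta_k$ be its radial projection onto the ball of radius $\delta$. Command
$$v=\begin{cases}\bar\Gamma^{-1}\bar J\,(4\zeta_k-3\hat\omega_k),&t\in[k,k+\tfrac12),\\[2pt] \bar\Gamma^{-1}\bar J\,(\hat\omega_k-4\zeta_k),&t\in[k+\tfrac12,k+1).\end{cases} \tag{12}$$
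Define
$$e_k=d(R(k),R_0(k)),\qquad g_k=\sup_{t\in[k,k+1]}d(\Pi_i(k),R_0(t)),\qquad h_k=\|\zeta_k\|+\|\hat\omega_k\|+\sup_{[k,k+1]}\|\omega\| .$$

**Lemma IV.1.** Suppose that
$$\|J-\bar J\|<\varepsilon,\qquad\|\Gamma-\bar\Gamma\|<\varepsilon,\qquad\eta\le\varepsilon, \tag{13}$$
and that $\|\omega\|\le\delta$ during the preceding coast. Then $h_k\le1$ for all $k$. If also $g_k\le\delta/8$ for all $k\ge k_0$, then
$$e_k+h_k\le C_*2^{-(k-k_0)}+C_*\sum_{l=k_0}^k2^{-(k-l)}g_l,\qquad k\ge k_0, \tag{14}$$
where $C_*$ depends only on the nominal parameters.

*Proof:* See Appendix C.

It remains to reach $\|\omega\|\le\delta$ from an arbitrary angular velocity.

### B. The Case of Exact Data

A follower has *exact data* if $J=\bar J$, $\Gamma=\bar\Gamma=I$, $\eta=0$ and $\tau_1=\tau_2=\tau_3$. The delays are still unknown. The idea is to lengthen the period of the free motion first and to brake afterwards.

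Let $J$ be triaxial. The signs of $x$ and $y$ are constant in free motion, so the first coast reveals them. By symmetry, assume $x,y\ge0$. Half the period of the free motion is
$$\Lambda(q,N)=\int_0^\pi\frac{d\theta}{\sqrt{q+N^2\sin^2\theta}}\in(0,\infty].$$
The detumbling mode has two steps.

1. While $\Lambda<\varepsilon^{-2}$, put $D=1+8\Lambda$. Command $w_m=-\min\{1,q\Lambda/(12\pi D)\}$ and $w_s=w_z=0$ for a time $D$. Then coast and read $q$ again.
2. Command $w_z=-B\hat z/\hat r$ and $w_x=w_y=0$ until $\hat r\le2\varepsilon$.

If $J$ is not triaxial, split $M$ into $M_\parallel$ along a symmetry axis and $M_\perp$ normal to it. Command $v=-B\hat M_\parallel/\|\hat M_\parallel\|$ until $\|\hat M_\parallel\|\le2\varepsilon$. Then do the same with $M_\perp$. Each "until" condition is tested at the start of its step and once per time unit.

**Theorem IV.1.** Let $\tau,\bar v>0$ and the inertias be arbitrary. Suppose that Assumptions II.1 and II.2 hold and that every follower has exact data. Then (10), the above detumbling mode and (12) achieve global attitude consensus with exponent $p=1$ for (1)–(3). No controller achieves it with $p<1$.

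*Proof:* See Appendix D.

Step 1 makes $q$ exponentially small in the initial rate, so exactness is essential to this design. The next design brakes far from the separatrix and does not need such precision.

### C. The Case of Uncertain Data

Let $\bar J$ be triaxial. An *action* moves the command linearly to a new value in one time unit and then keeps it constant. Its stopping condition is tested at times $2,3,\dots$ after its start. The detumbling mode consists of an entry followed by braking stages.

*Entry.* Set $\rho=\hat r$. If $\rho<\varepsilon$, end the mode. Otherwise perform the following actions.

- (E1) Command $(w_x,w_y,w_z)=B(2,1,-1)$ until $\hat r\notin(\rho/2,2\rho)$.
- (E2) Command $(w_x,w_y,w_z)=B(1,2,1)$ until $\hat r\notin(\rho/2,4\rho)$.
- (E3) Command $(w_x,w_y,w_z)=B(1,1,0)$ until $\hat q\ge(10\rho)^2$.

If (E1) or (E2) stops with $\hat r\le\rho/2$, restart the entry. After (E3), replace $\rho$ by $10\rho$.

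*Braking stage.* Start with the search interval $[-1,1]$ and alternate two actions.

- (B1) *Centering.* Command $(w_m,w_s,w_z)=(\pm B,0,0)$, with the plus sign if $\hat q<\rho^2$, until $\hat q$ reaches or passes $\rho^2$.
- (B2) *Trial.* Let $b$ be the midpoint of the search interval. Command $(w_m,w_s,w_z)=B(b,1,1)$ until $|\hat q-\rho^2|\ge\rho^2/2$. Keep the lower half of the interval if $\hat q>\rho^2$, and the upper half otherwise.

The stage ends as soon as $\hat N\le0.995\rho$, either at the end of a centering or at a test during a trial. Then replace $\rho$ by $0.995\rho$. End the mode if $\rho<\varepsilon$, and start a new stage otherwise.

The entry brings the state into the cone $m>|s|$. There the trials reduce $N$ through (7), while the bisection finds the command for which the true $w_m$ nearly vanishes.

**Theorem IV.2.** Let each $\bar J_i$ be triaxial and each $\bar\Gamma_i$ invertible. There is $\varepsilon>0$ for each follower, depending only on $(\bar J_i,\bar\Gamma_i)$, with the following property. For all $\tau,\bar v>0$, under Assumptions II.1 and II.2 and the tolerances (13), the observer (10), the above detumbling mode and (12) achieve global attitude consensus with exponent $p=3$ for (1)–(3).

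*Proof:* See Appendix E.

### D. The Case of Unknown Parameters and Delay Bound

The neighborhoods (13) are open and independent of $\tau$. This permits a search over candidate controllers, in the manner of universal adaptive stabilization [18].

By Lindelöf's theorem, countably many of these neighborhoods cover all pairs of a triaxial inertia and an invertible matrix. List their centers so that each occurs infinitely often. In attempt $\ell=1,2,\dots$, a follower runs the controller of Theorem IV.2 for the $\ell$th center and a delay bound of $\ell$ seconds, with its command saturated at $\bar v$. It moves to the next attempt when either of the following occurs, in the units of the current attempt:

- the detumbling mode outlasts $\ell(1+\|\hat\omega\|)^3$, where $\hat\omega$ is the first reading of that mode;
- the pointing mode finds $\|\hat\omega_k\|+\|\xi_k\|>\ell e^{-k/\ell}$.

The observer (10) is never reset.

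**Theorem IV.3.** Let the leader be stationary and let Assumption II.1 hold. Let the $J_i$ be any triaxial inertias, the $\Gamma_i$ any invertible matrices, and $\tau$ any finite number. Suppose that $\eta$ is below a positive threshold that depends only on the $(J_i,\Gamma_i)$. Under the above controller, whose design uses only $\bar v$, each follower makes finitely many attempts. Moreover, $R_i\to R_0$ and $\omega_i\to0$ exponentially from every initial state, with constants that may depend on the solution.

*Proof:* See Appendix F.

**Remark IV.1.** Compared with [1], these theorems allow switching directed graphs and delays in all three kinds of channel. Unlike [1], they all use gyro readings, and the convergence is exponential rather than finite-time. They are convergence results, and Lyapunov stability of the complete switching logic is not asserted.

## V. The Delay Margin of Rate Damping

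Many attitude controllers have the form
$$v(t)=-F(\hat\omega(t))+f(t),\qquad\|f(t)\|\le\bar f. \tag{15}$$
Here $F$ is uniformly continuous, and the measurable term $f$ may depend causally on attitudes, logic variables and messages. Let $\Sigma_\rho$ be the set of angular velocities with $q=0$ and $r=\rho$. The law is *dominated by rate damping* if
$$\liminf_{\rho\to\infty}\ \min_{\|\nu\|=1}\ \max_{\omega\in\Sigma_\rho}\ \nu^TF(\omega)>\bar f. \tag{16}$$

**Theorem V.1.** Let $J$ be triaxial, $u=v$ and $\eta=0$, and let (15) and (16) hold. For every $\tau>0$ and every $\Omega>0$, there are an initial function and a piecewise affine gyro delay $\tau_\omega(t)\in[0,\tau]$ such that $\|\omega(t)\|\ge\Omega$ for all $t\ge0$. This delay may reorder the readings.

*Proof:* See Appendix G.

The set $\Sigma_\rho=\rho\Sigma_1$ is symmetric and spans $\mathbb R^3$. Hence (16) holds for linear damping with an invertible gain and any bounded attitude term.

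Consider also the full-state law of [1], with a stationary leader and a converged observer. Its damping saturates componentwise at $k_d$, and its attitude term has norm at most $k_p$. If the body axes are principal, $\Sigma_\rho$ meets all eight open octants, so the left side of (16) is at least $k_d$. The simulations in [1] use $J=\operatorname{diag}(10,8,12)$, $k_d=8$ and $k_p=4$. Theorem V.1 therefore applies to that example. The robustness observed there for a constant delay and moderate rates does not extend to all time-varying delays and initial states.

## VI. Conclusions

Undisturbed rigid spacecraft can reach attitude consensus with a stationary leader from every initial state, under unknown time-varying delays of any finite size in their sensors, actuators and links. With exact data this holds for every inertia, with a detumbling time of optimal order. For triaxial bodies it survives small errors in the data, and it can be achieved without knowing the parameters or the delay bound. Two questions are left open: whether the cubic time of Theorem IV.2 can be improved, and whether attitude readings alone suffice.

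## References

[1] H. Gui and A. H. J. de Ruiter, "Global finite-time attitude consensus of leader-following spacecraft systems based on distributed observers," arXiv:1707.08076, 2017.

[2] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] H. Cai and J. Huang, "The leader-following attitude control of multiple rigid spacecraft systems," *Automatica*, vol. 50, 2014.

[4] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, and H. Haimovich, "Exact leader estimation: A new approach for distributed differentiation," arXiv:2502.09529, 2025.

[5] Y. Li, J. Feng, and A. Tayebi, "Leader-follower attitude synchronization of rigid-body systems on SO(3)," arXiv:2609.25580, 2026.

[6] A. Abdessameud, A. Tayebi, and I. G. Polushin, "Attitude synchronization of multiple rigid bodies with communication delays," *IEEE Trans. Autom. Control*, vol. 57, 2012.

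[7] A. Ailon, R. Segev, and S. Arogeti, "A simple velocity-free controller for attitude regulation of a spacecraft with delayed feedback," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] A. A. Chunodkar and M. R. Akella, "Attitude stabilization with unknown bounded delay in feedback control implementation," *J. Guid. Control Dyn.*, vol. 34, 2011.

[9] S. Bahrami and M. Namvar, "Rigid body attitude control with delayed attitude measurement," *IEEE Trans. Control Syst. Technol.*, vol. 23, 2015.

[10] F. Mazenc, S. Yang, and M. R. Akella, "Quaternion-based stabilization of attitude dynamics subject to pointwise delay in input," *J. Guid. Control Dyn.*, vol. 39, 2016.

[11] N. Bekiaris-Liberis and M. Krstic, *Nonlinear Control Under Nonconstant Delays*. SIAM, 2013.

[12] R. Livneh and B. Wie, "New results for an asymmetric rigid body with constant body-fixed torques," *J. Guid. Control Dyn.*, vol. 20, 1997.

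[13] F. L. Janssens and J. C. van der Ha, "Flat-spin recovery of spinning satellites by an equatorial torque," *Acta Astronautica*, vol. 116, 2015.

[14] J. Bao and A. Neishtadt, "Separatrix crossing in rotation of a body with changing geometry of masses," *SIAM J. Appl. Dyn. Syst.*, vol. 18, pp. 150–171, 2019.

[15] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

[16] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control Optim.*, vol. 48, 2009.

[17] P. Lucibello and G. Oriolo, "Robust stabilization via iterative state steering with an application to chained-form systems," *Automatica*, vol. 37, 2001.

[18] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[19] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

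## Appendix A: Proof of Lemma II.1

The quadratic terms of (4) and (5) cancel in the derivatives of $r^2$, $N^2$ and $q$. This gives (6). In the cone $m>|s|$,
$$\frac{d}{dt}\operatorname{artanh}\frac sm=\frac{m\dot s-s\dot m}{q}=z+\frac{mw_s-sw_m}{q},$$
$$\dot\psi=\frac{z\dot m-m\dot z}{S^2}=s+\frac{zw_m-mw_z}{S^2}.$$
Combining these with (6) and $1/q-1/S^2=N^2/(qS^2)$ gives (7) and (8). Equation (9) follows from (6) and $\frac{d}{dt}\log|x|=z+w_x/x$. ∎

## Appendix B: Proof of Lemma III.1

Let $E_i=\|P_i-R_0\|$, so that $E_0=0$. With $\gamma'=\sqrt2(1+n\bar a\tau)\gamma$, equation (10) gives, almost everywhere,
$$\dot E_i\le\sum_ja_{ij}\big[E_j(t-\tau_{ij})-E_i\big]+\gamma' .$$
Fix $t_0\ge0$, and let $\bar E$ be the maximum of the $E_i$ on $[t_0-\tau,t_0]$. Let $f_i\in[0,1]$ solve the scalar version of (10), with $f_0\equiv1$ and with $f_i=0$ on that interval for $i\ge1$. The system is cooperative, so comparison gives
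$$E_i(t)\le\bar E(1-f_i(t))+\gamma'(t-t_0).$$

Put $T_G=n(\tau+T_c)+\tau$. For $t_0\le t'\le t\le t_0+T_G$, every follower $i$ and every node $j$,
$$f_i(t)\ge e^{-n\bar aT_G}\int_{t'}^ta_{ij}(\sigma)f_j(\sigma-\tau_{ij}(\sigma))\,d\sigma .$$
Suppose that $f_j\ge c$ on $[t',t_0+T_G]$ for all $j$ in a proper set of nodes containing 0. Assumption II.1, applied on $[t'+\tau,t'+\tau+T_c]$, gives an edge leaving this set. Its head satisfies $f_i\ge c\,\underline a\,e^{-n\bar aT_G}$ on $[t'+\tau+T_c,t_0+T_G]$.

After $n$ such steps, all $f_i$ exceed a fixed $c_0\in(0,1)$ on $[t_0+T_G-\tau,t_0+T_G]$. Advancing $t_0$ by $T_G$ thus replaces $\bar E$ by at most $(1-c_0)\bar E+\gamma'T_G$. Iterate this bound and use $\|\Pi_i-R_0\|\le2E_i$. ∎

## Appendix C: Proof of Lemma IV.1

In Appendices C–E, the constants $c$, $C$ and those in $O(\cdot)$ depend only on the nominal parameters. They do not depend on $\delta$ or $\varepsilon$. The constant $C_*$ may also depend on $\delta$ and $\varepsilon$. All commands below have norm at most $C$, so they respect the command bound when $\varepsilon$ is small.

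*Step 1: one cycle.* Let $h_{-1}\le\delta$ be the supremum of $\|\omega\|$ during the coast, and suppose that $h_{k-1}\le1$. On $[k-\varepsilon,k]$, both $\omega$ and $\dot\omega$ are $O(h_{k-1})$. Hence
$$\|\hat\omega_k-\omega(k)\|+d(\hat R_k,R(k))\le C\varepsilon h_{k-1}.$$
The commands of the previous cycle act for at most $\varepsilon$ after time $k$, and $\frac{d}{dt}\|J\omega\|\le\|u\|$. Therefore
$$h_k\le C\big(\|\omega(k)\|+\|\zeta_k\|+\varepsilon h_{k-1}\big). \tag{17}$$

The nominal accelerations in (12) define a piecewise linear rate that starts at $\hat\omega_k$, ends at 0, and has integral $\zeta_k$. The torque equals $\Gamma v$ except on two intervals of length $\varepsilon$, where it is $O(h_k+h_{k-1})$. The parameter errors contribute an acceleration $O(\varepsilon h_k)$, and the gyroscopic term is $O(h_k^2)$. Also,
$$R(k)^TR(k+1)=\exp\Big(\int_k^{k+1}\omega^\times\,dt\Big)+O(h_k^2).$$
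It follows that
$$\|\omega(k+1)\|+d\big(R(k+1),\hat R_k\exp\zeta_k^\times\big)\le C(\varepsilon h_k+\varepsilon h_{k-1}+h_k^2). \tag{18}$$
Since $\|\zeta_k\|\le\delta$, induction on (17) and (18) gives $\|\omega(k)\|\le\delta$ and $h_k\le C\delta\le1$ for small $\delta$. The right side of (18) is then at most $C\delta(h_k+h_{k-1})$.

*Step 2: convergence.* We have $\|\xi_k\|\le e_k+g_k+C\varepsilon h_{k-1}$. The rotation $\hat R_k\exp\zeta_k^\times$ lies at distance $\max\{\|\xi_k\|-\delta,0\}$ from $\Pi_i(k)$. Thus
$$e_{k+1}\le\max\{e_k-\delta,0\}+2g_k+C\delta(h_k+h_{k-1}). \tag{19}$$
For $k\ge k_0$ and small $\delta$, the last two terms total at most $\delta/2$. So $e_k\le\delta$ for all $k\ge k_0+2\pi/\delta$. From then on, (17)–(19) give
$$e_{k+1}+h_{k+1}\le C(g_k+g_{k+1})+C\delta(h_k+h_{k-1}).$$
Choosing $C\delta\le1/8$ and iterating proves (14). ∎

*Consequence.* By Lemma III.1, $g_k$ is bounded by a decaying exponential plus a constant multiple of $\gamma$. If $\gamma$ is small enough, then $g_k\le\delta/8$ after a number of cycles that does not depend on the initial state. In that case (14) gives the inequality in (11), with time counted from the start of the pointing mode. For larger $\gamma$, the inequality follows by enlarging $K$, since $e_k\le\pi$ and $h_k\le1$.

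To prove (11), it is therefore enough to show that the detumbling mode ends with $\|\omega\|\le C\varepsilon$ within $C_*(1+\|\omega(0)\|)^p$ scaled time units.

## Appendix D: Proof of Theorem IV.1

With exact data, the applied torque is always one of the commands of the last $\varepsilon$ time units.

*Step 1: lengthening the period.* During the pulses, $w_s=w_z=0$. So $N$ is constant, $\dot q=2mw_m$, and $z+\mathrm is=Ne^{\mathrm i\theta}$ with
$$\dot\theta=m=\sqrt{q+N^2\sin^2\theta}.$$
Consider a pulse of amplitude $A$ that starts at $q=q_0$, and write $\Lambda=\Lambda(q_0,N)$. While $q\in[q_0/4,q_0]$, an advance of $\theta$ by $\pi$ takes between $\Lambda$ and $2\Lambda$.

The torque $w_m$ takes only the values $0$ and $-A$. It equals $-A$ on an interval of length at least $D/2$, and vanishes outside an interval of length $2D$. Since $D\ge8\Lambda$,
$$\frac{\pi AD}{4\Lambda}\le-\Delta q\le\frac{6\pi AD}{\Lambda}\le\frac{q_0}{2}.$$
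The upper bound holds up to any time in the pulse, which confirms that $q$ stays in $[q_0/4,q_0]$.

If $A<1$, then $q$ falls by at least $q_0/48$. If $A=1$, then $\sqrt q$ falls by at least $1/8$, because $\Lambda\le\pi/\sqrt{q_0}$. Furthermore,
$$\Lambda(q,N)\ge\int_0^\pi\frac{d\theta}{\sqrt q+N\theta}\ge\varepsilon^{-2}\qquad\text{if }\sqrt q\le\pi\varepsilon^2e^{-N/\varepsilon^2}.$$
So there are at most $C_*(1+r(0))$ pulses. Each lasts at most $8\varepsilon^{-2}+3$, including its coast. At the end, $q\le\pi^2\varepsilon^4$, and $r$ has not increased.

*Step 2: braking.* Restart the clock, and let $N_0$ be the current value of $N$. Now $q$ is constant. While this step runs, $r\ge\varepsilon$ and $N^2\ge r^2/2$. From $\dot\theta=m-sw_z/N^2$ and $|s|\le m$, we get $m/2\le\dot\theta\le2m$.

As long as $N\le2N_0$, an advance of $\theta$ by $\pi$ takes at least $\Lambda(q,N_0)/4\ge\varepsilon^{-2}/4$. Hence
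$$\int_0^tm\le2\pi(1+4\varepsilon^2t). \tag{20}$$
For $t\ge2\varepsilon$, the torque is $w_z(t)=-B(z/r)(t')$ for some $t'\in[t-2\varepsilon,t]$. We also have $|\frac{d}{dt}(z/r)|\le m+2\varepsilon^2$ and $z^2/r^2\ge1-m/r$. Thus
$$\dot r=\frac zr\,w_z\le-B+\frac{Bm}{\varepsilon}+B\int_{t-2\varepsilon}^t(m+2\varepsilon^2).$$
Integrating and using (20) gives $\Delta r\le-Bt/2+C\varepsilon^2$. This keeps $N<2N_0$ and ends the step in a time linear in the initial value of $r$.

*Step 3: symmetric bodies.* Here $\dot M_\parallel=u_\parallel$, and $M_\perp$ turns at a rate $O(\|M_\parallel\|)$ in free motion. The first command reduces $\|M_\parallel\|$ at rate $B$ and leaves $\|M_\perp\|$ unchanged.

Under the second command, $\|M_\parallel\|\le2\varepsilon$ and $\|M_\perp\|\ge\varepsilon$. The direction of $M_\perp$ then turns at a rate of at most $C\varepsilon+B/\varepsilon$. After the initial delay, the applied torque is therefore nearly opposite to $M_\perp$, and $\|M_\perp\|$ falls at a rate of at least $B/2$.

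Together with Appendix C, these steps prove (11) with $p=1$. Finally, every controller has $\|J\omega(t)\|\ge\|J\omega(0)\|-\bar vt$, which excludes $p<1$. ∎

## Appendix E: Proof of Theorem IV.2

*Step 1: the effect of errors and delays.* The variables in (4) and (5) are those of the true inertia. Since $\bar J$ has simple eigenvalues, the true and nominal coordinate maps differ by $O(\varepsilon)$ under (13).

During the actions, the command has size and slope $O(B)$. Hence the true $w$ always differs from its commanded value by $O(\varepsilon B)$. Call the part of an action after its first two time units the *hold*. On a hold, $w$ is exactly constant.

At a scale $\rho\ge\varepsilon$, the inequality $\log t^2\le t$ gives
$$B\le\varepsilon\rho^2,\qquad B(1+\rho)\log(\rho^2/B)\le\sqrt B\,\rho(1+\rho)\le2\sqrt\varepsilon\,\rho^2. \tag{21}$$
Suppose that $r=O(\rho)$. By (6), $r$ and $N$ change by $O(B)$ per time unit, and $q$ changes by $O(B\rho)$. Therefore $\hat r$ and $\hat N$ are within $O(\varepsilon\rho)$, and $\hat q$ is within $O(\varepsilon\rho^2)$, of the true values at all times within three units of the reading. These are the only properties of the readings used below.

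*Step 2: the entry.* During (E1) and (E2), the tests keep $\rho/3\le r\le5\rho$. Throughout (E1)–(E3), after the first ramp has taken effect, $w_x,w_y\ge B/2$. By (5), each of $x$ and $y$ can then cross zero only upward.

Consider the hold of (E1). Let $\varphi=\arg(z+\mathrm i(|x|+|y|))\in[0,\pi]$. Equation (5) gives $\dot\varphi=|x|-|y|+O(B/\rho)$ almost everywhere. Since $w_z<0$, identity (9) yields
$$\operatorname{sgn}(x)\frac{d}{dt}\Big(\frac{r^2}{2}-w_z\log|x|\Big)-w_y\dot\varphi\ \ge\ (w_x-w_y)|x|+\frac{w_x|w_z|}{|x|}-\frac{CB^2}{\rho}\ \ge\ B^{3/2}. \tag{22}$$
The last inequality uses the arithmetic-geometric mean inequality, the relation $w=B(2,1,-1)+O(\varepsilon B)$, and $\sqrt B\le\sqrt\varepsilon\rho$.

Every subinterval of the hold of length $1/\rho$ contains an instant with $|x|\ge B/(10\rho)$. Otherwise $|zx|\le B/2$ and $\dot x\ge B$ on that subinterval, so $x$ would change by at least $B/\rho$, a contradiction.

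The hold splits into at most two intervals on which $x$ has constant sign. Take one of length $t$, and trim at most $1/\rho$ from each end so that $|x|\ge B/(10\rho)$ at the new endpoints. The trimmed parts change $r^2$ by $O(B)$. Integrating (22) and using (21) gives
$$\operatorname{sgn}(x)\,\Delta(r^2/2)\ge B^{3/2}t-CB\log(\rho^2/B)\ge B^{3/2}t-C\sqrt\varepsilon\,\rho^2. \tag{23}$$
For $t\le2/\rho$, the same bound follows directly from (6).

By (23), action (E1) lasts at most $C\rho^2/B^{3/2}$. If $x\le0$ at its end, then $x\le0$ throughout its hold, and (23) gives $r\le(1+C\sqrt\varepsilon)\rho$. So stopping with $\hat r\ge2\rho$ implies $x>0$.

The symmetry $(x,y,z)\mapsto(y,x,-z)$ turns the torque of (E2) into that of (E1). Action (E2) starts with $r=2\rho+O(\varepsilon\rho)$. It therefore obeys the same time bound, and stopping with $\hat r\ge4\rho$ implies $y>0$.

Thus (E3) starts with $x,y>0$, $N\le5\rho$ and $q\le50\rho^2$. During it,
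$$\dot q=4(yw_x+xw_y)\ge2Bm\ge2B\sqrt q ,$$
while $|\dot N|\le C\varepsilon B$ on its hold. It ends within $C\rho/B$, and $N$ changes by $O(\varepsilon\rho)$. After $\rho$ is replaced by $10\rho$, we have
$$m>0,\qquad N\le1.005\rho,\qquad|q-\rho^2|\le0.55\rho^2. \tag{24}$$

*Step 3: one centering and one trial.* Let a stage start from (24) with $\rho\ge\varepsilon$. We work up to the first time at which $N=1.01\rho$. Step 4 will show that this time does not occur.

On the hold of a centering, (6) shows that $q$ moves in the commanded direction at a rate of at least $cB\rho$. The centering thus ends within $C\rho/B$, with $q=\rho^2+O(\varepsilon\rho^2)$. Together with the test in (B2), this keeps $|q-\rho^2|\le0.6\rho^2$ throughout the stage. So the state stays in the cone $m>|s|$, both $m$ and $S$ are comparable to $\rho$, and
$$W=N^2/2+O(B),\qquad Y=q/2+O(B).$$
By (7), $|\dot W|\le CB^2/\rho$. Hence $N^2$ changes by $O(B)$ on the hold of a centering.

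During a trial, $N\ge0.99\rho$, so $N^2/q\ge1/2$. On an initial segment of its hold, of length $t$, put
$$I_1=w_sw_z\int\frac m{S^2},\qquad I_2=w_m\int\Big(m+\frac{w_sz}{S^2}\Big).$$
Then $I_1$ is nonnegative and comparable to $B^2t/\rho$. The quantity $I_2$ has the sign of $w_m$, and $|I_2|$ is comparable to $\rho|w_m|t$. Identities (7) and (8) give
$$\Delta Y=I_2-I_1,\qquad\Delta W\le-\tfrac12I_1+C(B/\rho^2)|I_2| .$$
The first relation implies $|I_2|\le I_1+C\rho^2$. Inserting this in the second and using (21) yields
$$\Delta(N^2/2)\le-\tfrac13I_1+CB. \tag{25}$$
Since $0.99\rho\le N\le1.01\rho$, it follows that
$$I_1\le0.06\rho^2+CB\le\rho^2/10,\qquad t\le C\rho^3/B^2. \tag{26}$$
In particular, every trial ends.

*Step 4: the bisection.* On the hold of a trial, the true $w_m$ is a fixed affine function of $b$:
$$w_m=\kappa B(b-b^*),\qquad\kappa=1+O(\varepsilon),\qquad b^*=O(\varepsilon).$$
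Say that a trial *fails* if it stops without ending the stage. Over the hold of a failed trial, $\Delta Y=\pm\rho^2/4+O(\varepsilon\rho^2)$, with the sign of $\hat q-\rho^2$. By (26), $I_2=\Delta Y+I_1$ has the same sign, and $|I_2|\ge\rho^2/10$.

This has two consequences. First, $b-b^*$ has the sign of $\hat q-\rho^2$, so the search interval always contains $b^*$. Second, the bound on $t$ in (26) gives $|w_m|\ge cB^2/\rho^2$, that is,
$$|b-b^*|\ge cB/\rho^2 .$$
The interval is halved at each failure. A stage therefore contains at most $C\log(\rho^2/B)$ actions.

Each action raises $N^2$ by at most $CB\rho$ in its first two time units, and by at most $CB$ on any initial segment of its hold. By (21), the total increase is at most $C\sqrt\varepsilon\rho^2$. So $N$ never reaches $1.01\rho$, and the stage ends.

At its end,
$$N\le(0.995+C\varepsilon)\rho,\qquad|q-\rho^2|\le(0.5+C\varepsilon)\rho^2 .$$
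Hence (24) holds at the new scale $0.995\rho$. Summing (25) over the trials, and accounting for the increases just bounded, gives $\sum I_1\le C\rho^2$. The holds of the trials thus take at most $C\rho^3/B^2$ in total. The rest of the stage takes at most $C(\rho/B)\log(\rho^2/B)\le C\rho^3/B^2$.

*Step 5: the total time.* Each entry attempt and each stage at scale $\rho$ lasts at most $C\rho^3/B^2$. A restart at least halves $\rho$, the successful entry multiplies it by 10 once, and each stage multiplies it by 0.995. Summing the geometric series shows that the mode ends within $C\|\omega(0)\|^3/B^2$, with $r\le C\varepsilon$.

Every smallness requirement on $\varepsilon$ involved only the nominal parameters. Appendix C completes the proof. ∎

## Appendix F: Proof of Theorem IV.3

Fix a follower and a listed center whose neighborhood contains its true $(J,\Gamma)$. Take the $\varepsilon$ of this center as the threshold for $\eta$. The commands are bounded and every attempt lasts at least one second, so the solution exists for all time.

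Suppose that there are infinitely many attempts, and consider those that use this center with $\ell$ large. Their delay bound is valid, and their first coast flushes all earlier commands. By Appendix E, their detumbling mode ends within $C_*(1+\|\hat\omega\|)^3$, with $C_*$ independent of $\ell$.

These attempts start arbitrarily late, and their time unit is at least one second. Lemma III.1 with $\gamma=0$ thus gives $g_k\le(\delta/8)e^{-\lambda_0k}$ for all $k\ge0$, once $\ell$ is large. By (14) and the bound on $\|\xi_k\|$ in Appendix C,
$$\|\hat\omega_k\|+\|\xi_k\|\le C'e^{-\lambda'k},$$
with $C',\lambda'>0$ independent of $\ell$. For $\ell>\max\{C_*,C',1/\lambda'\}$, neither switching condition can occur. This is a contradiction.

So there is a last attempt, although its parameters may be wrong. It reaches the pointing mode, where $\hat\omega_k$ and $\xi_k$ decay exponentially because the second condition never occurs. By (12) and (3), the torque also decays exponentially.

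Since $\eta<1$, the true $\omega$ decays exponentially along a sequence of instants with bounded gaps. The inequality $\frac{d}{dt}\|J\omega\|\le\|u\|$ extends this decay to all times. Finally, $d(\hat R_k,R_0)\le\|\xi_k\|+g_k$ decays exponentially. Together with the decay of $\omega$, this gives $R\to R_0$ exponentially. ∎

## Appendix G: Proof of Theorem V.1

*Step 1: a short periodic tour of the separatrix.* With $w=0$, system (5) has the four solutions
$$\rho(\pm\operatorname{sech}\rho t,\ 0,\ -\tanh\rho t),\qquad\rho(0,\ \pm\operatorname{sech}\rho t,\ \tanh\rho t).$$
They connect the equilibria $(0,0,\pm\rho)$, and the closures of their orbits make up $\Sigma_\rho$.

Follow each solution for $|t|\le\tau/24$, alternating between the two families. Join consecutive pieces by straight segments traversed in time $\tau/24$. Each segment lies within $C\rho e^{-\rho\tau/24}$ of an equilibrium. The result is a momentum trajectory $M_r$ of period $\tau/2$. It solves Euler's equations with a torque $u_r$ satisfying
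$$\|u_r\|\le C(\rho^2+\rho/\tau)e^{-\rho\tau/24}.$$
As $\rho\to\infty$, this bound tends to zero, and $J^{-1}M_r$ passes within $o(1)$ of every point of $\Sigma_\rho$.

By (16) and the uniform continuity of $F$, there is $c>0$ such that two properties hold for all large $\rho$. First, $\|u_r\|\le c/4$. Second, for every unit vector $\nu$, each period contains an instant at which $\nu^TF(J^{-1}M_r)\ge\bar f+2c$.

Fix such a $\rho$. Choose $\sigma\in(0,1)$ so that changing any value of $M_r$ by at most $\sigma$ changes $F(J^{-1}M_r)$ by at most $c$, and the gyroscopic term by at most $c/4$.

*Step 2: the delay.* We use extremal aiming [19]. Take $M=M_r$ on $[-\tau,0]$, and put $e=M-M_r$. Let $t_k=kh$ with $0<h\le\tau/2$, and suppose that $\|e\|\le\sigma$ up to $t_k$. Let $\nu$ be a unit vector with $e(t_k)=\|e(t_k)\|\nu$.

By Step 1, there is $t'\in[t_k-\tau/2,t_k]$ with $\nu^TF(\omega(t'))\ge\bar f+c$. Deliver the reading $\omega(t')$ throughout $[t_k,t_{k+1})$. Its delay is at most $\tau$, and (15) gives $\nu^Tv\le-c$.

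While $\|e\|\le\sigma$, we therefore have $\nu^T\dot e\le-c/2$ and $\|\dot e\|\le L$, with $L$ independent of $h$. Hence
$$\|e(t_k+t)\|^2\le\|e(t_k)\|^2-ct\|e(t_k)\|+L^2t^2,\qquad0\le t\le h .$$
If $\|e(t_k)\|\ge L^2h/c$, the error does not exceed $\|e(t_k)\|$ during the step. Otherwise it stays below $(L^2/c+L)h$. Choosing $h$ so that this number is less than $\sigma$ closes the induction.

Thus $\|M-M_r\|\le\sigma$ for all $t\ge0$. Since $\|M_r\|$ is bounded below by a constant multiple of $\rho$, a sufficiently large $\rho$ gives $\|\omega(t)\|\ge\Omega$. ∎
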